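# The Privacy Cost of Regulating Driftless Nonlinear Systems on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A remote controller steers a plant to a target while an eavesdropper reads every input. We ask how much differential privacy of the initial state must be spent when both the mechanism and the controller are arbitrary. For analytic, bracket-generating, driftless plants without disturbances, a budget of $(\kappa+o(1))\log(1/r)$ suffices to confine the state within distance $r$ of the target, with any fixed probability below one. Here $\kappa$ is the least Kaplan–Yorke dimension among the linearizations of those fields in the plant's Lie algebra that vanish at the target. We prove the matching lower bound for a class that we call tame. It contains all such plants with a finite-dimensional Lie algebra, a triangular form, an invariant volume, or no invariant foliation. A tame plant can be regulated on a finite budget if and only if its Lie algebra contains a field that contracts at the target. On a closed manifold of dimension at least two, a generic smooth driftless plant with at least two inputs needs no budget at all. A four-dimensional example shows that tameness cannot be dropped.

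## 1 Introduction

Vehicles and robots increasingly take their commands from remote services. The commands alone can betray where a machine started, because they can be replayed backward from its destination. Liu, Kawano, Xie and Cao [1] formulated initial state privacy on Riemannian manifolds. They showed that, for an exponentially contracting closed system, Laplacian noise keeps the privacy budget finite over an infinite horizon, and they left control design for future work. With inputs to be designed, two questions arise. Which plants can be driven to a target on a finite budget? For the others, how fast must the budget grow with the accuracy? Controllability does not decide these questions. We answer both for a large class of driftless plants, in terms of a Lie algebra of $n\times n$ matrices.

#### Literature Review

Differential privacy [2] has been applied to nonlinear systems mainly through sufficient conditions of incremental stability type [1, 3, 4]. For linear plants, there are private tracking controllers [3], private LQ controllers [5], and mechanisms that respect affine constraints [6]. The closest setting to ours is [7], where the inputs are public and quantizers give privacy for all time if the linear plant is Schur stable. For unstable plants, [7] adds actuator noise that the eavesdropper cannot see. On the negative side, exact average consensus is incompatible with differential privacy [8]. None of these works determines the least budget needed to regulate a nonlinear plant.

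Data-rate theory [9, 10] measures the information needed for control per unit of time. For a driftless plant this rate can be made arbitrarily small by slowing down, so we measure the budget per unit of logarithmic accuracy instead. That open-loop inputs can remove uncertainty is the idea behind vibrational control [11] and sensorless manipulation [12]. Agrachev and Sarychev [13] proved that a generic driftless plant can steer any fixed finite number of points with one input, and gave a sufficient condition for steering continua.

We borrow the packing argument of [14], zooming quantization [15], randomized response [16], and the ellipsoid coverings that underlie the Kaplan–Yorke dimension [17, 18].

#### Contribution

Let $\mathfrak g$ be the Lie algebra generated by the input vector fields, and let $p$ be the target. Put
$$
\mathfrak l=\{DX(p):X\in\mathfrak g,\ X(p)=0\},\qquad 
\kappa=\min_{A\in\mathfrak l}\ \sum_{i=1}^n\big(1+\operatorname{Re}\lambda_i(A)\big)_+ .
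\tag{1}
$$
Our results concern driftless plants with a known model, no disturbances and public inputs.

1. For analytic bracket-generating plants that are tame (Definition 3.2), the least budget for accuracy $r$ is $(\kappa+o(1))\log(1/r)$. The upper bound does not need tameness. The lower bound covers all mechanisms and controllers, and approximate as well as pure privacy. The coefficient $\kappa$ can be irrational.
2. For the same plants, a finite budget is possible exactly when $\mathfrak l$ contains a Hurwitz matrix. A form of the contraction used in [1] is therefore necessary, although it may be available only through Lie brackets.
3. On a closed manifold of dimension at least two, a generic smooth plant with at least two inputs admits a random open-loop input that takes every initial state to $p$ almost surely.
4. A polynomial plant on $\mathbb R^4$ that is not tame can be regulated on a finite budget, although $\mathfrak l$ contains no Hurwitz matrix.

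The main technical step is a bound on the volume of initial states that one input can steer near the target while keeping them in a fixed neighborhood of it. The bound is uniform over inputs of arbitrary duration.

#### Organization

Section 2 states the problem. Section 3 proves the lower and upper bounds. Section 4 treats regulation with zero budget, Section 5 gives examples, and Section 6 concludes.

#### Notation

We write $a_+=\max(a,0)$, $|\cdot|$ for the Euclidean norm, and $|\cdot|_1$ for the $\ell_1$ norm. The eigenvalues of $A$ are $\lambda_i(A)$, and $A$ is Hurwitz if they all have negative real part. The flow of a vector field $X$ is $e^{tX}$. The bracket is $[X,Y]=DY\,X-DX\,Y$, and the pullback by a local diffeomorphism $\chi$ is $\chi^*X=(D\chi)^{-1}X\circ\chi$. For a space $\mathfrak h$ of vector fields, $\mathfrak h(x)=\{X(x):X\in\mathfrak h\}$ and $\mathfrak h_x=\{X\in\mathfrak h:X(x)=0\}$. Positive constants $C,c$ may change from line to line.

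## 2 Preliminaries

Let $\mathcal M$ be a connected $n$-dimensional manifold with a complete smooth Riemannian metric, distance $d$ and volume $\operatorname{vol}$. The plant is the sampled driftless system
$$
\dot x=\sum_{j=1}^m u_{j,k}\,g_j(x),\qquad t\in[k,k+1),\quad u_k\in[-1,1]^m,\quad k=0,1,\dots
\tag{2}
$$
Its solution from $x$ is $\phi_t(x,u)$. A solution that escapes in finite time counts as a failure of regulation. The initial state lies in a compact set $\mathcal C$ with nonempty interior, and the target $p$ is public. The following assumption is in force unless stated otherwise.

**Assumption 2.1.** The manifold and the fields $g_j$ are real analytic. The Lie algebra $\mathfrak g$ that they generate satisfies $\mathfrak g(x)=T_x\mathcal M$ for all $x$. ◁

A trusted sensor sends randomized messages to a controller, which returns the inputs. The eavesdropper sees both. Any such arrangement defines a *protocol*, that is, a measurable family of laws $\mathbb P_x$, $x\in\mathcal C$, on input sequences. We use the Riemannian adjacency and time-dependent budgets of [1]. By rescaling the metric, we take the adjacency radius $\zeta$ in $(0,1]$.

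**Definition 2.2.** Let $(\epsilon_k)$ be nonnegative and nondecreasing, and let $\delta\in[0,1)$. A protocol is *$(\epsilon_k,\delta)$-private* if
$$
\mathbb P_x(u_{[0,k]}\in S)\le e^{\epsilon_k}\,\mathbb P_{x'}(u_{[0,k]}\in S)+\delta
\tag{3}
$$
for all $k$, all measurable $S$, and all $x,x'\in\mathcal C$ with $d(x,x')\le\zeta$. ◁

Our lower bounds use only (3). The protocols that we construct satisfy the same inequality for the messages and inputs together.

**Definition 2.3.** Let $(r_k)$ be positive and nonincreasing, with limit zero. A protocol *regulates with accuracy $(r_k)$ and failure probability $\beta$* if, for every $x\in\mathcal C$,
$$
\mathbb P_x\big(d(\phi_t(x,u),p)\le r_{\lfloor t\rfloor}\ \text{ for all }t\ge0\big)\ge1-\beta .
$$
Fix $\beta\in(0,1)$ and $\delta\in[0,1-\beta)$. The *privacy cost* of the plant is the infimum of $\limsup_k\epsilon_k/\log(1/r_k)$ over all protocols and sequences that satisfy both definitions. ◁

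**Example 2.4.** The scalar plants $\dot x=u_1$ and $\dot x=u_1+u_2x$ are both fully actuated. If the first converges to $0$, its initial state equals $-\sum_k u_{1,k}$ and is disclosed. The second is regulated by the constant input $(0,-1)$, which discloses nothing. The difference lies in the vector fields that vanish at the target. ◁

## 3 Differential Privacy Analysis

### 3.1 The index

The set $\mathfrak l$ in (1) is a Lie algebra of linear maps of $T_p\mathcal M$. Suppose that the eigenvalues of $A$ have real parts $a_1\ge\dots\ge a_n$ with negative sum. Then
$$
\min_{t\ge0}\sum_i(1+ta_i)_+=j+\frac{a_1+\dots+a_j}{|a_{j+1}|},
$$
where $j\ge0$ is the largest index with $a_1+\dots+a_j\ge0$. If the sum is nonnegative, the minimum is $n$. This is the Kaplan–Yorke dimension [17], and $\kappa$ is its least value on $\mathfrak l$.

By the *constituents* of an $\mathfrak l$-module we mean the irreducible factors of a Jordan–Hölder series, with multiplicity. For a subquotient $V$ of $T_p\mathcal M$, put
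$$
\omega(V,A)=(\dim V+\operatorname{tr}_VA)_+ .
$$

**Lemma 3.1.** *For each $A\in\mathfrak l$ there is $A^\circ\in\mathfrak l$ that has the same trace as $A$ on every subquotient, and whose eigenvalues on each irreducible subquotient have a common real part. Consequently,*
$$
\kappa=\min_{A\in\mathfrak l}\sum_V\omega(V,A),
\tag{4}
$$
*where $V$ runs over the constituents of $T_p\mathcal M$, and the minima in (1) and (4) are attained. Moreover, $\kappa=0$ if $\mathfrak l$ contains a Hurwitz matrix, and $1\le\kappa\le n$ otherwise.*

*Proof.* Let $A^\circ$ be the component of $A$ in the radical, in a Levi decomposition of $\mathfrak l$. The semisimple component has trace zero on every module. The ideal $[\mathfrak l,\operatorname{rad}\mathfrak l]$ acts as zero on each irreducible module $V$ [19, Ch. I, §5.3], so $A^\circ$ commutes with $\mathfrak l$ on $V$. By Schur's lemma, its minimal polynomial on $V$ is irreducible over $\mathbb R$. Its eigenvalues there thus have a common real part.

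The sum in (1) is at least the sum in (4), with equality at $A^\circ$. The sum in (4) is convex, piecewise linear and nonnegative, so it attains its minimum. If $A$ is Hurwitz, a large multiple of $A$ gives the value $0$ in (1). If $A$ is not Hurwitz, some term is at least $1$. The choice $A=0$ gives $n$. ∎

A *chain* is a sequence of subalgebras
$$
\mathfrak g=\mathfrak h_0\supsetneq\mathfrak h_1\supsetneq\dots\supsetneq\mathfrak h_q=\mathfrak g_p .
$$
We will see that a chain gives nested invariant foliations near $p$, and hence a cascade form of the plant. Since $[X,Y](p)=-DX(p)Y(p)$ for $X\in\mathfrak g_p$, each *factor* $W_i=\mathfrak h_{i-1}(p)/\mathfrak h_i(p)$ is an $\mathfrak l$-module. Call the factor *finite* if $\mathfrak h_i$ contains an ideal of $\mathfrak h_{i-1}$ of finite codimension. The *value* of the chain is
$$
\min_{A\in\mathfrak l}\Bigg[\sum_{W_i\text{ finite}}\ \sum_{V\text{ constituent of }W_i}\omega(V,A)+\sum_{W_i\text{ not finite}}\omega(W_i,A)\Bigg].
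\tag{5}
$$
Only finitely many values occur, since (5) is obtained from (4) by merging constituents. Let $\kappa_-$ be the largest. Merging cannot increase the sum, so $\kappa_-\le\kappa$.

**Definition 3.2.** The plant is *tame* at $p$ if at least one of the following holds.

- (a) Some chain has only factors that are finite or irreducible.
- (b) The fields $g_j$ preserve a common smooth positive volume near $p$.
- (c) No subalgebra lies strictly between $\mathfrak g_p$ and $\mathfrak g$. ◁

Condition (a) holds if $\dim\mathfrak g<\infty$ or if $\mathfrak l$ acts irreducibly. It holds for triangular plants, in which $\dot x_i$ depends only on $x_1,\dots,x_i$ and $u$: take $\mathfrak h_i=\{X\in\mathfrak g:X_1(p)=\dots=X_i(p)=0\}$. It also holds whenever $n\le2$, because an $\mathfrak l$-invariant line $L$ gives the subalgebra $\{X\in\mathfrak g:X(p)\in L\}$. Condition (c) holds if there is no nontrivial invariant foliation near $p$.

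**Lemma 3.3.** *A tame plant has $\kappa_-=\kappa$. In case (b), $\kappa=n$. In case (c), $\kappa\in\{0,n\}$.*

*Proof.* In case (a), expressions (4) and (5) coincide. If every $A\in\mathfrak l$ has trace zero, the bracket in (5) is at least $n$, and so $\kappa_-=\kappa=n$. This covers (b).

In case (c) we may therefore suppose that $\operatorname{tr}A\ne0$ for some $A\in\mathfrak l$. We use Weisfeiler's filtration [20]. Let $\mathfrak m_0=\mathfrak g_p$, choose an irreducible submodule $\mathfrak m_1/\mathfrak m_0$ of $\mathfrak g/\mathfrak g_p\cong T_p\mathcal M$, and set $\mathfrak m_{j+1}=\mathfrak m_j+[\mathfrak m_1,\mathfrak m_j]$. The union of these spaces is the subalgebra generated by $\mathfrak m_1$, which is $\mathfrak g$ by (c). The bracket induces surjective module maps
$$
(\mathfrak m_1/\mathfrak m_0)\otimes(\mathfrak m_j/\mathfrak m_{j-1})\to\mathfrak m_{j+1}/\mathfrak m_j .
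$$
Let $\alpha$ be the real part of the eigenvalues of $A^\circ$ on $\mathfrak m_1/\mathfrak m_0$. By induction, their real part on $\mathfrak m_j/\mathfrak m_{j-1}$ is $j\alpha$. Since $\operatorname{tr}A^\circ\neq0$, we have $\alpha\ne0$. One of $\pm A^\circ$ is then Hurwitz, and $\kappa_-=\kappa=0$. ∎

### 3.2 A lower bound for all protocols

A long input may stretch a set of initial states and fold it back many times, so a bound on the linearized flow is not enough. The next proof bounds the number of folds within each finite factor, independently of the input.

**Lemma 3.4.** *There are a bounded neighborhood $U$ of $p$ and a constant $C$ such that, for every input $u$, every $T\ge0$, all $0<r\le\rho$, and every ball $B$ of radius $\rho$,*
$$
\operatorname{vol}\big\{x\in B:\ \phi_t(x,u)\in U\text{ for }0\le t\le T,\ \ d(\phi_T(x,u),p)\le r\big\}\le C\rho^n(r/\rho)^{\kappa_-}.
\tag{6}
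$$

*Proof.* Take a chain of value $\kappa_-$. Suppose that $W_i$ is finite and that the normalizer $\mathfrak n$ of $\mathfrak h_i$ in $\mathfrak h_{i-1}$ is larger than $\mathfrak h_i$. Then $\mathfrak l$ acts as zero on $\mathfrak n(p)/\mathfrak h_i(p)$, so this module contributes its dimension to (5), whether or not it is split into constituents. If $\mathfrak n\ne\mathfrak h_{i-1}$, insert $\mathfrak n$ into the chain. The factor above it is still finite.

After finitely many insertions, the factors are of two kinds. A *rigid* factor is finite, and $\mathfrak h_i$ is its own normalizer in $\mathfrak h_{i-1}$. Call the others *plain*. For all $A\in\mathfrak l$,
$$
\sum_{W_i\text{ rigid}}\ \sum_{V\text{ constituent of }W_i}\omega(V,A)+\sum_{W_i\text{ plain}}\omega(W_i,A)\ge\kappa_- .
\tag{7}
$$

*Step 1: Coordinates.* Choose $Y_1,\dots,Y_n\in\mathfrak g$ in $q$ consecutive groups, where group $i$ lies in $\mathfrak h_{i-1}$ and projects to a basis of $W_i$. Put
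$$
\psi_\xi=e^{\xi_1Y_1}\circ\dots\circ e^{\xi_nY_n}.
\tag{8}
$$
Then $\xi\mapsto\psi_\xi(p)$ is an analytic chart near the closure of a small open cube $Q=Q^1\times\dots\times Q^q$ centered at $0$. Let $U$ be the image of $Q$, and write $\xi=(\xi^1,\dots,\xi^q)$ in blocks.

We use the following fact repeatedly.

> (J) Let $\mathfrak h\subset\mathfrak g$ be a subalgebra and $Z\in\mathfrak h$. Let $\chi$ be a composition of consecutive flows from (8) whose fields lie in $\mathfrak h$. Then each finite jet of $\chi^*Z$ at $p$ is the jet of an element of $\mathfrak h$.

Indeed, this jet is analytic in the flow times. Its Taylor coefficients at time zero are multiples of jets of iterated brackets in $\mathfrak h$, and the jets of $\mathfrak h$ of a given order form a finite-dimensional space.

Define vector fields near $p$ by
$$
\Omega_l(\xi)=(D\psi_\xi)^{-1}\frac{\partial\psi_\xi}{\partial\xi_l}
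=\big(e^{\xi_{l+1}Y_{l+1}}\circ\dots\circ e^{\xi_nY_n}\big)^*Y_l ,
$$
and put $F(\xi)=D\psi_\xi(p)$. If $l$ belongs to a group after the $i$th, then (J) gives $F(\xi)^{-1}\partial/\partial\xi_l=\Omega_l(\xi)(p)\in\mathfrak h_i(p)$. In the chart, $\mathfrak h_i(p)$ is spanned by the coordinate vectors of these groups. Hence $F(\xi)$ is block lower triangular.

*Step 2: The linearized flow.* Let $\xi(t)=\phi_t(\xi(0),u)$ stay in $Q$, and let $G_t$ be the right-hand side of (2). The local maps $\psi_{\xi(t)}^{-1}\circ\phi_t\circ\psi_{\xi(0)}$ fix $p$. They form the flow of the time-varying field
$$
\psi_{\xi(t)}^*G_t-\sum_l\dot\xi_l(t)\,\Omega_l(\xi(t)).
$$
This field vanishes at $p$, so by (J) its Jacobian $a(t)$ at $p$ lies in $\mathfrak l$. Therefore
$$
D\phi_t(\xi(0))=F(\xi(t))\,\Phi(t)\,F(\xi(0))^{-1},\qquad \dot\Phi=a(t)\Phi,\quad\Phi(0)=I .
\tag{9}
$$
In particular, $\Phi(T)$ preserves every $\mathfrak l$-invariant subspace. On each subquotient $V$,
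$$
\det\nolimits_V\Phi(T)=\exp(\operatorname{tr}_VA),\qquad A=\int_0^Ta(t)\,dt\in\mathfrak l .
\tag{10}
$$
By (9), $D\phi_t$ is block lower triangular. Differentiating at $t=0$ shows the same for each $Dg_j$ on $Q$. Thus the $i$th block of $g_j$, and of every element of $\mathfrak g$, depends only on $\xi^1,\dots,\xi^i$.

Fix $u$ and $T$, and an initial value $z$ of $(\xi^1,\dots,\xi^{i-1})$ whose trajectory stays in its cube. Let $f_z$ be the time-$T$ map of the $i$th block. It is defined on the open set $O_z\subset Q^i$ of points whose trajectories stay in $Q^i$. It is injective by uniqueness of solutions.

*Step 3: Counting folds.* We claim that, after shrinking $Q$, there is a constant $K\geq1$ with the following property. For a rigid factor $W_i$, any $u,T,z$, any index sets $I,J$ of equal size, and any vectors $b,b'$, the system
$$
f_z(y)_I=b,\qquad y_{J^c}=b'
\tag{11}
$$
has at most $K$ solutions $y\in O_z$ at which the $(I,J)$ minor of $Df_z$ is nonzero.

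The fields in $\mathfrak h_{i-1}$ are tangent to the set $\{z=0\}$. Hence $X\mapsto X^i(0,\cdot)$ is a homomorphism of $\mathfrak h_{i-1}$ onto a Lie algebra $\mathfrak f$ of analytic fields on $Q^i$. This algebra spans the tangent space at $0$, and the preimage of $\mathfrak f_0$ is $\mathfrak h_i$. An ideal of $\mathfrak f$ contained in $\mathfrak f_0$ is zero, because bracketing with suitable elements of $\mathfrak f$ lowers the order of vanishing of any nonzero member. Since $W_i$ is finite, it follows that $\dim\mathfrak f<\infty$.

Next we show that $g_j^i(z,\cdot)\in\mathfrak f$ for every fixed $z$. The map $\psi_{(z,0)}$ sends the point $(0,\eta)$ to $(z,\eta)$, where $\eta=(\xi^i,\dots,\xi^q)$. Consider
$$
Z=\psi_{(z,0)}^*g_j-\sum_l g_{j,l}(z)\,\Omega_l(z,0),
$$
where $g_{j,l}$ is the $l$th component of $g_j$ and $l$ runs over the first $i-1$ groups. At $(0,\eta)$, the first $i-1$ blocks of $Z$ vanish, and the remaining blocks equal those of $g_j(z,\eta)$. By (J), each finite jet of $Z$ at $p$ is that of an element of $\mathfrak g$. That element has its value at $p$ in $\mathfrak h_{i-1}(p)$, so it lies in $\mathfrak h_{i-1}$. Thus each finite jet of $g_j^i(z,\cdot)$ at $0$ is that of an element of $\mathfrak f$. Since $\dim\mathfrak f<\infty$, one element matches all the jets, and analyticity gives equality.

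The $i$th block therefore obeys $\dot y=Z_t(y)$ with $Z_t\in\mathfrak f$. Let $\Theta_t\in GL(\mathfrak f)$ solve $\dot\Theta=-\operatorname{ad}(Z_t)\Theta$ with $\Theta_0=I$. For $X\in\mathfrak f$, the vector $v(t)=(\Theta_tX)(y(t))$ solves the linear equation $\dot v=DZ_t(y(t))v$. Writing $\sigma(y)=\mathfrak f_y$, we obtain
$$
\sigma(f_z(y))=\Theta_T\,\sigma(y)\qquad\text{for all }y\in O_z .
\tag{12}
$$
Near $0$, the map $\sigma$ is analytic into a Grassmannian of $\mathfrak f$. The same calculation with constant $Z_t=Y$ shows that $D\sigma(0)Y(0)$ is the map $X\mapsto-[Y,X]$ from $\mathfrak f_0$ to $\mathfrak f/\mathfrak f_0$. Since $\mathfrak f_0$ is its own normalizer, this map vanishes only if $Y(0)=0$. So $\sigma$ is an immersion at $0$, and we shrink $Q$ until $\sigma$ is injective on $\overline{Q^i}$.

Now consider the sets
$$
S(\Theta,b,b')=\big\{(y,y')\in\overline{Q^i}\times\overline{Q^i}:\ \sigma(y')=\Theta\sigma(y),\ y'_I=b,\ y_{J^c}=b'\big\},
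\qquad\Theta\in GL(\mathfrak f).
$$
They form a family definable in the o-minimal structure $\mathbb R_{\rm an}$ of restricted analytic functions. The members of any such family have a uniformly bounded number of connected components [21]. By (12), each solution of (11) gives a point $(y,f_z(y))$ of $S(\Theta_T,b,b')$. Conversely, by the injectivity of $\sigma$, every point of this set with $y\in O_z$ has $y'=f_z(y)$. A solution with nonzero minor therefore gives an isolated point, by the inverse function theorem. This proves the claim.

*Step 4: Volume.* Let $E$ be the set in (6), and put $s=\log(\rho/r)$. The case $s=0$ is immediate, so let $s>0$. Given $\xi\in E$, take $A$ from (10). In the $i$th diagonal block of $D\phi_T(\xi)$ we choose a minor $\Delta_i$ of some size $k_i$, with the empty minor equal to $1$. The matrices $F^{\pm1}$ in (9) are bounded on $Q$.

For a plain factor, either the empty minor or the full determinant satisfies
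$$
e^{sk_i}|\Delta_i|\ge c\,e^{s\,\omega(W_i,A/s)} .
$$
For a rigid factor, select the constituents $V$ with $\omega(V,A/s)>0$, and let $k_i$ be their total dimension. The product of their determinants (10) is an eigenvalue of the $k_i$th exterior power of $\Phi(T)$ on $W_i$. It is therefore at most the norm of that exterior power, so some minor of size $k_i$ satisfies
$$
e^{sk_i}|\Delta_i|\ge c\exp\Big(s\sum_{V\text{ constituent of }W_i}\omega(V,A/s)\Big).
$$
With $k=\sum_ik_i$, inequality (7) gives
$$
\prod_i|\Delta_i|\ge c\,e^{s(\kappa_--k)} .
\tag{13}
$$

There are finitely many choices of row sets $I_i$ and column sets $J_i$ for these minors. Fix one, and let $E'\subset E$ be the set where (13) holds for it. Define
$$
\Psi(\xi)=\big(\phi_T^i(\xi)_{I_i},\ \xi^i_{J_i^c}\big)_{i=1}^q .
$$
Its Jacobian is block triangular, with $|\det D\Psi|=\prod_i|\Delta_i|$. Solve for the blocks in order, using Step 3 for rigid factors and injectivity for plain ones. This shows that $\Psi$ is at most $K^q$-to-one on $E'$. The image $\Psi(E')$ lies in a box of volume $Cr^k\rho^{n-k}$. The area formula yields
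$$
c\,e^{s(\kappa_--k)}\operatorname{vol}E'\le CK^q\rho^ne^{-sk}.
$$
Summing over the choices proves (6). ∎

**Theorem 3.5.** *Let Assumption 2.1 hold, and consider an $(\epsilon_k,\delta)$-private protocol.*

*(i) Suppose that it regulates with accuracy $(r_k)$ and failure probability $\beta<1-\delta$. Let $k_0$ be the first index for which the closed ball of radius $r_{k_0}$ about $p$ lies in $U$. Then*
$$
\epsilon_k\ge\kappa_-\log(\zeta/r_k)+\log(1-\beta-\delta)-C\qquad\text{for all }k\ge k_0,
$$
*where $C$ depends only on the plant, the metric, $p$, $\mathcal C$, $r_0$ and $k_0$.*

*(ii) If $\kappa_->0$ and $\sup_k\epsilon_k<\infty$, then $\mathbb P_x(\phi_t(x,u)\to p)\le\delta$ for almost every $x\in\mathcal C$.*

*Proof.* (i) Choose a ball $B\subset\mathcal C$ with center $x_*$ and radius $c\zeta\le\zeta$. Let $E(u)$ be the set of $x\in B$ with $d(\phi_t(x,u),p)\le r_{\lfloor t\rfloor}$ for $0\le t\le k$. It depends only on $u_{[0,k]}$.

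The trajectories from $E(u)$ stay in a fixed compact ball. By Gronwall's inequality, the injective map $\phi_{k_0}$ is Lipschitz on $E(u)$ and has Jacobian bounded below there, uniformly in $u$. Its image lies in a ball of radius $C\zeta$. Applying Lemma 3.4 from time $k_0$ to time $k$ gives
$$
\operatorname{vol}E(u)\le C\zeta^n(r_k/\zeta)^{\kappa_-}
$$
when $r_k\le\zeta$, and this bound is trivial otherwise. For each $x\in B$, inequality (3) gives
$$
1-\beta-\delta\le e^{\epsilon_k}\,\mathbb P_{x_*}\{u:x\in E(u)\}.
$$
Integrate over $B$, and use Fubini's theorem and $\operatorname{vol}B\ge c\zeta^n$.

(ii) Fix $u$ and a small $r>0$. Consider the points whose trajectories stay in $U$ for all $t\ge0$ and within $r$ of $p$ for all $t\ge T$. These sets increase with $T$ and have volume at most $Cr^{\kappa_-}$. Letting $r\to0$, the points that converge to $p$ without leaving $U$ form a null set. Apply this to every shift of $u$ and pull back by the flows. It follows that $\{x:\phi_t(x,u)\to p\}$ is null for every $u$.

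Thus, for fixed $x_*\in\mathcal C$, we have $\mathbb P_{x_*}\{u:\phi_t(x,u)\to p\}=0$ for almost every $x$. By the monotone class theorem, (3) extends to all measurable sets of input sequences, with budget $\sup_k\epsilon_k$. This proves the assertion within distance $\zeta$ of $x_*$. Finitely many such balls cover $\mathcal C$. ∎

Theorem 3.5 also applies to a plant with an analytic drift, if the drift is counted as one more input field when forming $\mathfrak g$.

### 3.3 A protocol that attains the index

A *maneuver* is a finite concatenation of flows of elements of $\mathfrak g$. A *word* is a finite input sequence for (2). The following standard result needs only smooth fields. It goes back to [22].

**Lemma 3.6.** *Let a maneuver be defined on a compact set, and let $\eta>0$. There is a word whose trajectory, from each point of that set, stays within $\eta$ of the path of the maneuver and ends within $\eta$ of its endpoint.*

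*Proof.* For fields that are bounded with all their derivatives, the flow of a system extended by iterated brackets can be approximated by a flow of the original system, uniformly in time and on compact sets [13, Theorem 3]. Apply this after cutting off the $g_j$ outside a neighborhood of the paths. Approximate the resulting control in $L^1$ by a piecewise constant one. Since there is no drift, rescaling time turns it into a word. ∎

We pad words with zeros, so that each stage below has a fixed positive duration. Near $p$ we use the chart (8). For small $z$ and $\xi$, the maneuver $\psi_z^{-1}$ satisfies
$$
|\psi_z^{-1}(\xi)|\le2|\xi-z|,
\tag{14}
$$
and its path stays within $C(|\xi|+|z|)$ of $0$.

**Lemma 3.7.** *For each $\beta\in(0,1)$ there is $C_\beta$ such that, for all small $\rho>0$, one Laplacian message with budget $C_\beta\zeta/\rho$ steers each $x\in\mathcal C$ into $\{|\xi|\le\rho\}$ with probability at least $1-\beta/2$. The successful paths lie in a fixed compact set.*

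*Proof.* By the Chow–Rashevskii theorem, every point of $\mathcal C$ can be carried to $p$ by a maneuver. Cover $\mathcal C$ by finitely many neighborhoods on which such maneuvers end near $p$, and append a correction of the form (14). This gives maneuvers $\mu_z$, $z\in\mathcal C$, with $|\mu_z(x)|\le C\,d(x,z)$ whenever $d(x,z)\le c$. Their paths lie in one compact set.

Let $h:\mathcal M\to\mathbb R^N$ be a smooth embedding. It is bi-Lipschitz on $\mathcal C$. The sensor sends $y=h(x)+v$, where the entries of $v$ are independent Laplacian variables of diversity $b$. This costs at most $C\zeta/b$ [2]. The controller picks the point $z$ of a finite $b$-net of $\mathcal C$ that minimizes $|h(z)-y|_1$.

With probability at least $1-\beta/2$ we have $|v|_1\le Nb\log(2N/\beta)$, and then $d(x,z)\le Cb\log(2N/\beta)$. Take $b=c\rho/\log(2N/\beta)$, so that $|\mu_z(x)|\le\rho/2$. Implement $\mu_z$ with error at most $\rho/2$. ∎

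**Theorem 3.8.** *Let Assumption 2.1 hold, and let $\beta\in(0,1)$. There is an $(\epsilon_k,0)$-private protocol that regulates with some accuracy $(r_k)$ and failure probability $\beta$, such that*
$$
\epsilon_k\le\kappa\Lambda_k+O\big(\sqrt{\Lambda_k}\,\log\Lambda_k\big)\quad\text{as }k\to\infty,\qquad\Lambda_k=\log(\zeta/r_k).
$$
*If $\kappa=0$, one can take $\epsilon_k\le C\zeta$ for all $k$. The constants do not depend on $\zeta$.*

*Proof.* First let $\kappa=0$, and take $X\in\mathfrak g_p$ with $DX(p)$ Hurwitz. There are $T$ and $\rho_*$ such that $|e^{TX}\xi|\le|\xi|/4$ for $|\xi|\le\rho_*$, with paths within $C|\xi|$ of $0$. Apply Lemma 3.7 with $\rho=\rho_*$. Then repeat $e^{TX}$, implemented each time with error at most a quarter of the current radius. The radius halves at every repetition, and no further message is sent.

For general $\kappa$, let $A=DX(p)$ attain the minimum in (1). Put $\rho_0=\rho_*\zeta$ and $\rho_j=e^{-j}\rho_{j-1}$, with $\rho_*$ small. By Lemma 3.7, a constant budget brings the state into $\{|\xi|\le\rho_0\}$. Stage $j\ge1$ will reduce the radius from $\rho_{j-1}$ to $\rho_j$.

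By the Jordan form of $A$, the set $e^{jA}\{|\xi|\le\rho_{j-1}\}$ can be covered by $N_j$ balls of radius $\rho_j/8$ with centers $z_a$ in that set, where
$$
N_j\le\prod_i Cj^n\max\big(1,e^{j(1+\operatorname{Re}\lambda_i(A))}\big)\le Cj^{n^2}e^{\kappa j}.
$$
Gronwall's inequality gives a constant $L$ such that $|e^{jX}\xi-e^{jA}\xi|\le e^{Lj}|\xi|^2$ for $|\xi|\le e^{-Lj}$. The radii decrease faster than any exponential. For small $\rho_*$, this error is therefore at most $\rho_j/8$ at every stage, and all the paths stay where (14) is valid.

At stage $j$, the sensor finds an index $a$ with $|e^{jA}\xi-z_a|\le\rho_j/8$, where $\xi$ is the current state. If an earlier failure makes this impossible, it takes $a=1$. With probability $\beta_j=\beta/(4j^2)$ it replaces $a$ by a uniform index, and it sends the result. The controller implements $\psi_{z_a}^{-1}\circ e^{jX}$ for the received index, with error at most $\rho_j/2$.

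If the true index was sent, (14) shows that the stage ends in $\{|\xi|\le\rho_j\}$. The path stays within $e^{Cj}\rho_{j-1}$ of $p$. The total failure probability is at most $\beta/2+\sum_j\beta_j<\beta$. During stage $j$ we may thus take $r_k=\zeta\sup_{i\ge j}e^{-i^2/2+Ci}$, and during the initial stage a large constant. This gives $\Lambda_k=j^2/2+O(j)$.

Whatever the initial state and the past, each value of the $j$th index has conditional probability between $\beta_j/N_j$ and $1$. Multiplying likelihood ratios, the budget through stage $j$ is at most
$$
C+\sum_{i\le j}\log(N_i/\beta_i)\le\kappa j^2/2+O(j\log(j+1)).
$$
This is the stated bound. ∎

The two bounds combine into the main result.

**Theorem 3.9.** *Let the plant satisfy Assumption 2.1 and be tame at $p$. Then its privacy cost equals $\kappa$, for every choice of metric, $\mathcal C$, $\zeta$, $\beta\in(0,1)$ and $\delta\in[0,1-\beta)$. Moreover, the following are equivalent.*

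1. *Some $(\epsilon_k,\delta)$-private protocol with $\sup_k\epsilon_k<\infty$ has $\mathbb P_x(\phi_t(x,u)\to p)>\delta$ on a subset of $\mathcal C$ of positive volume.*
2. *Some $X\in\mathfrak g$ has $X(p)=0$ and $DX(p)$ Hurwitz.*
3. *For each $\beta\in(0,1)$ there is $C$ such that, for all $\zeta\in(0,1]$, the plant can be regulated with failure probability $\beta$, with $\delta=0$ and total budget $C\zeta$.*

*If these statements fail, the privacy cost is at least $1$.*

*Proof.* Lemma 3.3 gives $\kappa_-=\kappa$, so Theorems 3.5(i) and 3.8 determine the cost. Statement 1 forces $\kappa=0$ by Theorem 3.5(ii), and this is statement 2 by Lemma 3.1. Theorem 3.8 then gives statement 3, which implies statement 1. The last assertion follows from Lemma 3.1. ∎

Near $p$, the sampled flow of the field in statement 2 is a contraction in a quadratic metric. This is the type of system for which [1] obtains a finite budget.

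## 4 Application in Regulation without Privacy Loss

When $\kappa=0$, the single message only serves to reach a basin of attraction. On a closed manifold it can often be omitted. We use the two-point rank condition
$$
\{(Z(p),Z(x)):Z\in\mathfrak g\}=T_p\mathcal M\times T_x\mathcal M\qquad\text{for all }x\ne p .
\tag{15}
$$

**Theorem 4.1.** *Let $\mathcal M$ be closed and connected, and let the $g_j$ be smooth.*

*(i) Suppose that (15) holds and that $\mathfrak l$ contains a Hurwitz matrix. Then there is a random input, independent of the initial state, under which each $x\in\mathcal M$ converges to $p$ with probability one. In particular, $\epsilon_k=\delta=0$.*

*(ii) If $n,m\ge2$, the hypotheses of (i) hold for a residual set of $(g_1,\dots,g_m)$ in the $C^\ell$ topology, for all sufficiently large $\ell$.*

*(iii) If the plant is analytic and satisfies (15), then either (i) applies, or the privacy cost has the largest possible value $n$.*

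*Proof.* (i) Take $X\in\mathfrak g_p$ with Hurwitz Jacobian, and an open coordinate ball $B$ about $p$ on which $|e^{tX}\xi|\le Ce^{-ct}|\xi|$. By (15), $\mathfrak g_p$ spans the tangent space at every point of the connected set $\mathcal M\setminus\{p\}$. Hence every point can be carried into $B$ by flows of $\mathfrak g_p$. By compactness, there are such maneuvers $\mu_1,\dots,\mu_N$ with $\bigcup_a\mu_a^{-1}(B)=\mathcal M$.

Each $\mu_a$ fixes $p$ throughout. Choose $\rho$ small and then $T$ large, so that all the maps $\nu_a=e^{TX}\circ\mu_a$ satisfy
$$
|\nu_a(\xi)|\le|\xi|/2\quad\text{for }|\xi|\le\rho,\qquad |\nu_a(x)|\le\rho/2\quad\text{for }x\in\mu_a^{-1}(B).
$$
In round $j\ge1$, draw $a$ uniformly and independently, and implement $\nu_a$ on all of $\mathcal M$ with error at most $c\rho2^{-j}$.

Whatever the past, the round ends in $\{|\xi|\le\rho\}$ with probability at least $1/N$. So this eventually happens almost surely. From then on, the radii at the ends of the rounds satisfy $s_j\le s_{j-1}/2+\rho2^{-j}$. They remain at most $\rho$ and tend to zero. During round $j$, the state stays within $C(s_{j-1}+2^{-j})$ of $p$, so the whole trajectory converges.

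(ii) By [13, Theorem 1], for a residual set of plants, two copies driven by the same input are bracket generating at every pair of distinct points. This gives (15).

Now consider the condition that the $1$-jets at $p$ of $\operatorname{ad}_{g_1}^{2i}g_2$, $0\le i<n+n^2$, form a basis of all $1$-jets. It says that a certain polynomial in a finite jet of $(g_1,g_2)$ is nonzero. For $g_1=\partial/\partial x_1$, these $1$-jets consist of disjoint sets of Taylor coefficients of $g_2$, which can be chosen freely. So the polynomial is not identically zero, and the condition is open and dense. It implies that $-I\in\mathfrak l$.

(iii) Condition (15) implies that the plant is bracket generating. Suppose that a subalgebra lies strictly between $\mathfrak g_p$ and $\mathfrak g$. Steps 1 and 2 of Lemma 3.4, which apply to any chain, give a cascade with two blocks. The first block of every $X\in\mathfrak g_p$ then vanishes at all points $(0,\xi^2)$, contradicting (15). So Definition 3.2(c) holds, and Lemma 3.3 and Theorem 3.9 finish the proof. ∎

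By Fubini's theorem, the hypotheses of (i) also give one deterministic input that takes almost every initial state to $p$.

## 5 Examples

The plants in the first four examples have finite-dimensional Lie algebras, so they are tame.

**Example 5.1 (Isometric motion).** Attitude kinematics on $SO(3)$ and the unicycle on $SE(2)$ have $\mathfrak l=0$, so their cost is $3$. The plant $\dot S=uS+Su^\top$ on positive definite $N\times N$ matrices, with matrix input $u$, preserves the Fisher–Rao metric. Its cost is therefore $N(N+1)/2$. ◁

**Example 5.2 (A fractional cost).** Let $\gamma\ge1$, $p=0$ and
$$
\dot x_1=u_1+u_3x_1,\qquad\dot x_2=u_2-\gamma u_3x_2 .
$$
Here $\mathfrak l$ is spanned by $\operatorname{diag}(1,-\gamma)$. The cost is $\min_t\,[(1+t)_++(1-\gamma t)_+]=1+1/\gamma$, so every number in $(1,2]$ occurs. ◁

**Example 5.3 (A trailer costs nothing extra).** A unicycle with a trailer has
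$$
g_1=\cos\theta\,\partial_x+\sin\theta\,\partial_y+\sin(\theta-\varphi)\,\partial_\varphi,\qquad g_2=\partial_\theta .
$$
With $g_3=[g_2,g_1]$, one finds $[g_1,g_3]=\partial_\varphi$. The algebra is spanned by $g_1$, $g_2$, $g_3$, $\partial_\varphi$, $\sin(\theta-\varphi)\partial_\varphi$ and $\cos(\theta-\varphi)\partial_\varphi$. The elements of $\mathfrak l$ have eigenvalues $0,0,0,\lambda$, with $\lambda$ an arbitrary real number. The cost is $3$, although $n=4$. ◁

**Example 5.4 (Damping removes the cost).** On the sphere $S^2$, consider the Landau–Lifshitz equation
$$
\dot x=-x\times u-\alpha\,x\times(x\times u),\qquad u\in[-1,1]^3 .
$$
For $\alpha=0$ the flows are rotations, and the cost is $2$. For $\alpha\ne0$ the fields span $(1\pm\mathrm i\alpha)\mathfrak{su}(2)$ inside the Möbius algebra $\mathfrak{sl}(2,\mathbb C)$, and hence generate it. This algebra satisfies (15) and contains a dilation about $p$. By Theorem 4.1, the budget is zero. ◁

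The last example shows that the lower bound $\kappa$ fails without tameness. Its flows can cut and stack the set of possible states, as the baker's map does.

**Theorem 5.5.** *There is a bracket-generating polynomial plant on $\mathbb R^4$ with $\kappa=2$ at $p=0$ that satisfies statement 3 of Theorem 3.9.*

*Proof.* Lift each planar field $V=a\,\partial_x+b\,\partial_y$ to
$$
\hat V=V+\big(b_x+(b_y-a_x)\theta-a_y\theta^2\big)\partial_\theta-(a_x+a_y\theta)\,w\,\partial_w .
$$
This is the induced action on slopes $\theta=dy/dx$ and on covectors $w\,dx$ along lines of slope $\theta$, so the lift preserves brackets. Take as input fields $\partial_w$ and the lifts of
$$
\partial_x,\quad\partial_y,\quad x\partial_x,\quad y\partial_y,\quad y\partial_x,\quad x\partial_y,\quad x^2\partial_y .
$$
They span every tangent space. The homogeneous divergence-free planar fields of degree $k$ form an irreducible $\mathfrak{sl}(2,\mathbb R)$-module, and $[x^2\partial_y,y^k\partial_x]$ is a nonzero such field of degree $k+1$. By induction, $\mathfrak g$ contains the lifts of all polynomial shears $b(x)\partial_y$ and $a(y)\partial_x$.

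Every element of $\mathfrak g$ has the form $\hat V+f(x,y,\theta)\partial_w$. If it vanishes at $0$, then $b_x(0)=0$, and its Jacobian has eigenvalues $a_x$, $b_y$, $b_y-a_x$ and $-a_x$, evaluated at $0$. Thus $\kappa\ge2$, and the lift of $-y\partial_y$ gives equality.

Let $R_r=[-r,r]^4$, and let $N\ge2$. We construct a random maneuver, independent of the state, that takes any given point of $R_r$ into $R_{r/2}$ with probability at least $1-1/N$.

1. *Stretch.* The lift of a diagonal linear flow maps $(x,y,\theta,w)$ to $(4x,\,y/200,\,\theta/800,\,w/4)$.
2. *Cut.* Put a grid of spacing $r/2$ on the $x$-axis, with its offset drawn uniformly from $N$ equally spaced values. Discard the open intervals of length $r/(2N)$ centered at the grid points. Any given point is discarded with probability at most $1/N$. What remains of $[-4r,4r]$ is at most $17$ disjoint closed intervals $I_i$, indexed by integers $|i|\le8$, each of length at most $r/2$.
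3. *Separate.* Apply the time-one flow of the lift of $b(x)\partial_y$, where $b$ is smooth and equals $ir/50$ near $I_i$. The pieces now occupy the disjoint ranges $|y-ir/50|\le r/200$.
4. *Stack.* Apply the time-one flow of the lift of $a(y)\partial_x$, where $a$ is smooth and equals minus the midpoint of $I_i$ near the $i$th range.

On the surviving pieces $a'=b'=0$, so the last two steps do not change $\theta$ or $w$. The pieces end in $R_{r/4}$, and their paths stay in $R_{4r}$. Replace $a$ and $b$ by polynomials that are close in $C^2$ on a large interval, and then apply Lemma 3.6. The resulting words take the surviving pieces into $R_{r/2}$, with paths in $R_{5r}$.

Use Lemma 3.7 once to reach a fixed small box. Then repeat this construction with $N\ge2^{j+1}/\beta$ in round $j$. The total failure probability is at most $\beta$, and the only message costs $C\zeta$. ∎

## 6 Conclusions

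For tame analytic bracket-generating driftless plants, the privacy budget that regulation must spend per unit of logarithmic accuracy is the index $\kappa$ in (1). It vanishes exactly when the Lie algebra contains a field that contracts at the target, and it is otherwise at least one. Plants that move by isometries have the maximal cost, whereas the generic plants of Theorem 4.1 need no budget.

For plants that are not tame, we have proved only that the cost lies between $\kappa_-$ and $\kappa$, and that it can be smaller than $\kappa$. Whether it always equals $\kappa_-$ remains open. Our protocols use bracket approximations that may be slow, and we claim no rate of convergence in time. Prescribed rates, disturbances, and matching upper bounds for plants with drift are also left open.
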